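# The Feasible Regions on Which SMO Algorithm Terminates in a Bounded Number of Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Takahashi and Nishi proved that sequential minimal optimization (SMO) algorithm for support vector machines (SVMs) stops however the violating pairs are chosen. Their feasible region is a box cut by a hyperplane. In this paper, we determine all compact convex regions in such a hyperplane on which the stopping test of SMO algorithm is valid and the number of iterations is bounded independently of the initial point and the chosen pairs. They are the submodular base polytopes satisfying one condition on triples of indices. They include all weighted boxes, all permutahedra and a dense set of base polytopes. On them we give an explicit iteration bound that allows nonconvex objective functions and inexact steps, and whose leading term is sharp up to a constant factor. On every other base polytope, arbitrarily small errors can prevent termination.

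**Index Terms**—Support vector machines (SVMs), sequential minimal optimization (SMO) algorithm, termination, iteration bound, submodular function

## I. INTRODUCTION

Training a support vector machine (SVM) on $l$ samples requires the solution of a quadratic programming problem in $l$ variables, subject to one equality and to bounds on each variable. Sequential minimal optimization (SMO) algorithm [1], [2] solves it by repeatedly optimizing two variables that violate the optimality condition. The same procedure makes sense when the bounds are replaced by constraints coupling several variables. Such constraints appear, for example, when losses are weighted by their rank or when samples share a slack variable.

The basic guarantee for SMO algorithm is that it stops for every positive tolerance and every choice of violating pairs. This was stated by Keerthi and Gilbert [3], and the proof was completed by Takahashi and Nishi [4], who later treated larger working sets under a relaxed optimality condition [5]. Rates of convergence are known for particular selection rules [6]–[9]. The obstacle for other rules is that a step cut short by a constraint may make arbitrarily little progress. Ramesh *et al.* [9] note that an exponential number of such steps is not obviously excluded, and the analogous steps of the pairwise Frank–Wolfe method are bounded by a factorial in [10]. For submodular constraints, Oki and Shioura [11] prove finite termination for polyhedral M-convex functions when steepest pairs are taken in a prescribed order. None of these results identifies the feasible regions on which the choice of pairs may be left free.

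This paper identifies those regions and bounds the number of iterations on all of them. The theorem of [4] is a special case. Section II formulates the problem and the condition on the region. Section III proves that the condition is necessary and sufficient for a bound to exist. Section IV studies what remains of finite termination when the condition fails.

## II. GENERALIZED SVM DUAL PROBLEM AND ITS OPTIMALITY CONDITION

Let $V=\{1,\dots,l\}$ with $l\ge2$, and let $e_i$ be the $i$-th unit vector. We write $x(S)=\sum_{i\in S}x_i$, $S+i=S\cup\{i\}$ and $S-i=S\setminus\{i\}$. We use the norm $\|z\|=\frac12\sum_i|z_i|$, so that $\|e_i-e_j\|=1$.

*Problem 1:* Minimize $W(x)$ over $x\in X$, where $X$ is a nonempty compact convex set on which $x(V)$ is constant, and $W$ is continuously differentiable on a neighborhood of $X$.

The SVM dual with labels $y_i=\pm1$ and kernel matrix $K$ takes this form in the variables $x_i=y_i\alpha_i$:

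$$W(x)=\tfrac12x^TKx-y^Tx,\qquad X=\{x\mid x(V)=0,\ 0\le y_ix_i\le C\}.\tag{1}$$

Put $F_i=\partial W/\partial x_i$. For $i\ne j$, the *capacity* of $(i,j)$ at $x\in X$ is

$$\kappa(x;i,j)=\max\{t\ge0\mid x+t(e_i-e_j)\in X\}.$$

Let $E(x)$ be the set of pairs of positive capacity. A pair $(i,j)\in E(x)$ is *$\tau$-violating* if $F_i(x)<F_j(x)-\tau$, and $x$ is *$\tau$-optimal* if it has no such pair. For (1) these are the definitions of [4].

We call $X$ *pairwise testable* if, for every linear $W$, every $0$-optimal point is a minimizer. Without this property, SMO algorithm can stop at the same nonoptimal point for all $\tau>0$.

To describe these regions we recall some facts on submodular functions [12], [13]. For $\rho:2^V\to\mathbb R$ with $\rho(\emptyset)=0$, put

$$d(S,T)=\rho(S)+\rho(T)-\rho(S\cap T)-\rho(S\cup T).$$

The function $\rho$ is *submodular* if $d\ge0$. Its *base polytope* is then

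$$B(\rho)=\{x\mid x(V)=\rho(V),\ x(S)\le\rho(S)\text{ for all }S\subseteq V\}.$$

The *slack* of $S$ at $x\in B(\rho)$ is $s_x(S)=\rho(S)-x(S)$, and $S$ is *tight* if its slack is zero. Edmonds' greedy theorem states that for each ordering of $V$ there is a unique point of $B(\rho)$ at which all initial segments are tight, and that $B(\rho)$ is the convex hull of these *greedy points*.

The definitions give

$$s_x(S)+s_x(T)=s_x(S\cap T)+s_x(S\cup T)+d(S,T),\tag{2}$$

$$\kappa(x;i,j)=\min\{s_x(S)\mid i\in S,\ j\notin S\}.\tag{3}$$

By (2), tight sets are closed under union and intersection. Write $i\to_xj$ if every tight set containing $i$ contains $j$. This relation is a preorder, that is, reflexive and transitive. For $i\ne j$ it is equivalent to $(i,j)\in E(x)$. Since $\{j\mid i\to_xj\}$ is the smallest tight set containing $i$, a set $S$ is tight if and only if it is *closed*, meaning that $i\in S$ and $i\to_xj$ imply $j\in S$.

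The next lemma is essentially known; see [13] and, for separable convex objective functions, [14, Corollary 4].

*Lemma 1:* $X$ is pairwise testable if and only if it is a base polytope. In that case every $\tau$-optimal $x$ satisfies

$$\nabla W(x)^T(x'-x)\ge-\tau\|x'-x\|\quad\text{for all }x'\in X.\tag{4}$$

*Proof:* Let $X=B(\rho)$ and $G_i=\max\{F_j(x)\mid i\to_xj\}$. Then $0\le G_i-F_i(x)\le\tau$. Each set $S_\theta=\{i\mid G_i\le\theta\}$ is closed, hence tight. For $z=x'-x$ we obtain $G^Tz=-\int z(S_\theta)\,d\theta\ge0$. Since $z(V)=0$, we also have $(G-\nabla W(x))^Tz\le\tau\|z\|$. This proves (4), and the case $\tau=0$ gives testability.

Conversely, let $X$ be pairwise testable and put $\rho(S)=\max_{x\in X}x(S)$. Take an ordering with initial segments $S_1,\dots,S_l$, and let $x$ maximize $\sum_hx(S_h)$ over $X$. No pair $(i,j)\in E(x)$ has $i$ before $j$. Hence $x$ is $0$-optimal for each objective function $-x(S_h)$, and $x(S_h)=\rho(S_h)$ for all $h$. Choosing an ordering in which $S\cap T$ and $S\cup T$ are initial segments gives

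$$\rho(S\cap T)+\rho(S\cup T)=x(S)+x(T)\le\rho(S)+\rho(T).$$

Thus $\rho$ is submodular. The convex set $X\subseteq B(\rho)$ contains all greedy points, so it equals $B(\rho)$. ■

For convex $W$, (4) bounds the error in the objective value by $\tau$ times the diameter of $X$.

A *separator* is a set that is tight at every point of $B(\rho)$. Equivalently, it is a set $U$ for which $x(U)$ is constant on $B(\rho)$. The separators form a Boolean algebra, whose minimal nonempty members are the *components* of $\rho$. At a relative interior point of $B(\rho)$, only separators are tight. For each separator $U$ we have the standard decomposition [13]

$$s_x(S)=s_x(S\cap U)+s_x(S\setminus U).\tag{5}$$

We now state the condition that governs termination.

*Definition 1:* $B(\rho)$ is *exchange-stable* if, for all distinct $p,q,r$ in one component $U$ and all $R\subseteq U\setminus\{p,q,r\}$,

$$d(R+p+q,\,R+r)=0\quad\Longrightarrow\quad d(R+p,\,R+q)=0.\tag{6}$$

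We also need a quantitative form. Let $\gamma$ be the least value of $d(S,T)$ over all subsets $S,T$ of a common component such that

$$d(S-i+j,\,T-j+i)>d(S,T)\quad\text{for some }i\in S\setminus T,\ j\in T\setminus S.$$

If there are no such sets, put $\gamma=\infty$.

*Lemma 2:* $B(\rho)$ is exchange-stable if and only if $\gamma>0$.

*Proof:* For disjoint sets, write $I(A;B|R)=d(R\cup A,R\cup B)$. This quantity is nonnegative and symmetric in $A,B$, and

$$I(A\cup A';B|R)=I(A;B|R)+I(A';B|R\cup A).\tag{7}$$

Assume (6). Let $S,T$ lie in one component, with $d(S,T)=0$ and with $A=S\setminus T$ and $B=T\setminus S$ nonempty. Put $R=S\cap T$. By (7),

$$I(A';B'|R\cup A'')=0\tag{8}$$

for all disjoint $A',A''\subseteq A$ and all $B'\subseteq B$. Taking $A'=\{p,q\}$ and $B'=\{r\}$, we get $I(\{p\};\{q\}|R\cup A'')=0$ from (6). Hence the increment of $\rho$ on adding $p$ to $R\cup A''$ does not depend on $A''\subseteq A-p$. It follows that

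$$\rho(R\cup Z)=\rho(R)+\sum_{p\in Z}\bigl(\rho(R+p)-\rho(R)\bigr)$$

for $Z\subseteq A$. The same holds for $Z\subseteq B$ by symmetry, and then for all $Z\subseteq A\cup B$ by (8). Therefore every exchange leaves $d(S,T)$ equal to zero. As there are finitely many pairs $S,T$, we have $\gamma>0$.

Conversely, let $\gamma>0$ and $d(R+p+q,R+r)=0$. Exchanging $q$ and $r$ gives $d(R+p+r,R+q)=0$, and (7) yields $d(R+p,R+q)=0$. ■

*Remark 1:* The following regions are exchange-stable, as are their translates. Here $g$ is concave with $g(0)=0$.

(a) Let $\rho(S)=g(|S|)$. Exchanges do not alter $d$, so $\gamma=\infty$. These base polytopes are the permutahedra, the convex hulls of all permutations of a vector $\sigma$. Products of permutahedra also have $\gamma=\infty$. The region (1) is a translate of the case $g(u)=C\min\{u,l_-\}$, where $l_-$ is the number of negative labels. A general permutahedron is the dual feasible region of a one-class machine that gives weight $\sigma_h$ to the $h$-th largest negative margin, where $\sigma_1\ge\dots\ge\sigma_l$. See [15] for learning with risk measures of this kind.

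(b) The weighted box $0\le x_i\le C_i$, $x(V)=b$, with all $C_i>0$, has $\rho(S)=\min\{C(S),b\}$. Then $d(S,T)$ is the positive part of

$$\min\{b-C(S\cap T),\ C(S\cup T)-b,\ C(S\setminus T),\ C(T\setminus S)\}.$$

An exchange preserves the first two terms, so $\gamma\ge\min_iC_i$.

(c) Let $\rho(S)=g(w(S))$ with positive weights $w_i$. If $S,T$ are incomparable and $d(S,T)=0$, then $g$ is affine on $[w(S\cap T),w(S\cup T)]$. Hence $\gamma>0$.

(d) Add $\eta|S|(l-|S|)$ to any submodular function, where $\eta>0$. This perturbation is familiar from submodular minimization [16]. It increases $d(S,T)$ by $2\eta|S\setminus T||T\setminus S|$, so $\gamma\ge2\eta$. Thus every base polytope has arbitrarily small exchange-stable enlargements.

## III. TERMINATION OF SMO ALGORITHM

We consider the following form of SMO algorithm, in which each subproblem may be solved with a relative error $\varepsilon$.

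*Algorithm 1 (SMO algorithm):* Let $\tau>0$ and $0\le\varepsilon<1$.

1) Choose any $x^0\in X$ and set $k=0$.
2) If $x^k$ is $\tau$-optimal, stop.
3) Choose any $\tau$-violating pair $(i_k,j_k)$ and put $\kappa_k=\kappa(x^k;i_k,j_k)$. Let $t_k$ minimize $W(x^k+t(e_{i_k}-e_{j_k}))$ over $0\le t\le\kappa_k$, and let $\hat x^k$ be the resulting point.
4) Choose any $x^{k+1}$ in the smallest face of $X$ containing $\hat x^k$ such that
$$\|x^{k+1}-\hat x^k\|\le\varepsilon t_k,\qquad W(x^k)-W(x^{k+1})\ge(1-\varepsilon)\bigl(W(x^k)-W(\hat x^k)\bigr).$$
Increase $k$ by one and return to Step 2).

On a base polytope, the face condition says that sets tight at $\hat x^k$ remain tight. For (1) it says that a variable which belongs at a bound is put exactly there. We call the algorithm *exact* if $\varepsilon=0$. The algorithm of [4] is the exact algorithm for (1), with $K$ positive semidefinite and $x^0=0$.

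The proof in [4] follows two variables along the edges of a square near the limit of an infinite execution. That description is not available for coupled constraints, and it does not count iterations. We show instead that a short step to the boundary acts on the tight sets as a transposition.

*Lemma 3:* Let $x\in B(\rho)$ and $0<\kappa=\kappa(x;i,j)<\gamma$. Put $x'=x+\kappa(e_i-e_j)$, and let $\pi$ be the transposition of $i$ and $j$. If $T$ is tight at $x$, then $\pi T$ is tight at $x'$.

*Proof:* If $T$ contains both or neither of $i,j$, then $\pi T=T$ and its slack does not change. Since $i\to_xj$, the only other case is $j\in T$, $i\notin T$.

The component $U$ containing $i$ is tight, so it contains $j$. By (3) and (5), there is $S\subseteq U$ with $i\in S$, $j\notin S$ and $s_x(S)=\kappa$. The set $T_0=T\cap U$ is tight, so (2) gives $d(S,T_0)\le\kappa<\gamma$. By the definition of $\gamma$,

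$$d(\pi S,\pi T_0)\le d(S,T_0).$$

These two pairs of sets have the same intersection and the same union. Hence (2) gives

$$s_x(\pi S)+s_x(\pi T_0)\le s_x(S)+s_x(T_0)=\kappa.$$

Since $T\setminus U$ is tight, (5) yields $s_x(\pi T)=s_x(\pi T_0)\le\kappa$. The set $\pi T$ contains $i$ but not $j$, so $0\le s_{x'}(\pi T)=s_x(\pi T)-\kappa\le0$. ■

For $f\in\mathbb R^l$, define

$$\Phi_f(x)=\bigl|\{(a,b)\in E(x)\mid f_a<f_b\}\bigr|.$$

This plays the role of the number of inversions in sorting. Clearly $0\le\Phi_f\le m-1$, where

$$m=l(l-1)/2+1.$$

*Lemma 4:* In Lemma 3, suppose $f_i<f_j$. Let $x''\in B(\rho)$ be any point at which all sets tight at $x'$ are tight. Then $\Phi_f(x'')\le\Phi_f(x)-1$.

*Proof:* By Lemma 3, $(a,b)\in E(x'')$ implies $(\pi a,\pi b)\in E(x)$. In particular, a pair avoiding $i$ and $j$ is counted at $x''$ only if it is counted at $x$. The pair $(j,i)$ is never counted. The pair $(i,j)$ is counted at $x$ but not at $x''$, because its capacity has been exhausted.

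Now fix $h\notin\{i,j\}$. Write $\to$ for $\to_x$, and let brackets denote truth values. The pairs $(i,h)$ and $(j,h)$ contribute

$$[i\to h][f_i<f_h]+[j\to h][f_j<f_h]$$

to $\Phi_f(x)$, and at most

$$[j\to h][f_i<f_h]+[i\to h][f_j<f_h]$$

to $\Phi_f(x'')$. The first expression minus the second is

$$\bigl([i\to h]-[j\to h]\bigr)\bigl([f_i<f_h]-[f_j<f_h]\bigr).$$

Both factors are nonnegative, since $i\to j$ and $f_i<f_j$. For $(h,i)$ and $(h,j)$, the corresponding difference is

$$\bigl([h\to j]-[h\to i]\bigr)\bigl([f_h<f_j]-[f_h<f_i]\bigr)\ge0.$$

Adding all contributions proves the claim. ■

By uniform continuity there is $\omega>0$ such that, for all $i,j$ and all $x,x'\in X$,

$$\|x-x'\|\le\omega\quad\Longrightarrow\quad|(F_j-F_i)(x)-(F_j-F_i)(x')|\le\tau/2.\tag{9}$$

The next lemma is a version of the descent estimate of [3] that does not require convexity of $W$.

*Lemma 5:* Every iteration satisfies

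$$W(x^k)-W(x^{k+1})\ge\tfrac12(1-\varepsilon)\tau\min\{\kappa_k,\omega\}.$$

If $\kappa_k\le\omega$, then $t_k=\kappa_k$.

*Proof:* By (9), the function minimized in Step 3) has derivative less than $-\tau/2$ on $[0,\min\{\kappa_k,\omega\}]$. Both statements follow from this and Step 4). ■

*Lemma 6:* Let $X$ be an exchange-stable base polytope and put $\delta=\min\{\gamma,\omega\}$. Over any $m$ consecutive iterations, $\sum_k\min\{\kappa_k,\delta\}\ge\delta$.

*Proof:* Suppose this fails for the $m$ iterations beginning at $k_0$. Then $\sum_k\kappa_k<\delta$, and $t_k=\kappa_k<\gamma$ in each of them by Lemma 5. Each of these iterates is therefore within distance $(1+\varepsilon)\delta\le2\omega$ of $x^{k_0}$.

Put $f=\nabla W(x^{k_0})$. Applying (9) twice, through the midpoint of $x^{k_0}$ and $x^k$, gives

$$f_{j_k}-f_{i_k}\ge F_{j_k}(x^k)-F_{i_k}(x^k)-\tau>0.$$

By Lemma 4, $\Phi_f$ decreases in all $m$ iterations. This contradicts $0\le\Phi_f\le m-1$. ■

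We next show that a single failure of (6) destroys every bound.

*Lemma 7:* Suppose $X=B(\rho)$ is not exchange-stable, and let $\tau>0$. There is a linear $W$ with the following properties.

(a) The exact algorithm has arbitrarily long executions.

(b) For every $\varepsilon\in(0,1)$, Algorithm 1 has an infinite execution.

*Proof:* Let $p,q,r,R$ violate (6). Put

$$u=e_p-e_q,\qquad v=e_r-e_q,\qquad W(x)=2\tau(x_r+2x_q).$$

Order $V$ as $R,p,q,r$ followed by the other indices, and form a second ordering by interchanging $p$ and $q$. The two greedy points differ by $d(R+p,R+q)\,u\ne0$. Let $\bar x$ be their midpoint. The sets $R$ and $R+p+q+r$ are tight at $\bar x$. By (2), so are $R+p+q$ and $R+r$.

Define the cone

$$\mathcal C=\{z\mid z(V)=0,\ z(S)\le0\text{ for all }S\text{ tight at }\bar x\}.$$

Then $X\subseteq\bar x+\mathcal C$, and the two sets agree near $\bar x$. Since $\pm u\in\mathcal C$, we have $u(S)=0$ for every $S$ tight at $\bar x$.

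Let $x^\circ$ be a relative interior point of $X$. Since $q,r$ lie in one component, $x^\circ+tv\in X$ for small $|t|$. The line $x^\circ-\bar x+\mathbb Rv$ therefore meets $\mathcal C$ in an interval of positive length. This interval is bounded, because $v(R+r)=1$ and $v(R+p+q)=-1$. After scaling, we obtain $z$ such that

$$\{t\mid z+tv\in\mathcal C\}=[0,1].\tag{10}$$

Put $P(\theta,\sigma)=\bar x+\theta z+\sigma u$. Choose $\sigma_0>0$ so small that, for $0<\theta\le\sigma_0$ and $0\le\sigma\le\sigma_0$, every set not tight at $\bar x$ has positive slack at all points considered below.

By (10), the pair $(r,q)$ has capacity $\theta$ at $P(\theta,\sigma)$. It is $\tau$-violating, and its exact step leads to $P(\theta,\sigma)+\theta v$. Since $e_p-e_r=u-v$, the pair $(p,r)$ has capacity $\theta$ there. It is also $\tau$-violating, and its exact step leads to $P(\theta,\sigma+\theta)$. Starting from $P(\theta,0)$, we obtain at least $2\sigma_0/\theta$ iterations. Letting $\theta\to0$ proves (a).

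For (b), take $\lambda\in(0,1)$ with $\lambda\|z\|\le\varepsilon$ and $\lambda|W(z)|\le2\tau\varepsilon$. After each step on $(p,r)$, replace $P(\theta,\sigma+\theta)$ by $P((1-\lambda)\theta,\sigma+\theta)$. The two points have the same tight sets, namely the sets $S$ tight at $\bar x$ with $z(S)=0$. Their distance is at most $\varepsilon\theta$, and their objective values differ by at most $\varepsilon$ times the exact decrease $2\tau\theta$. Thus Step 4) permits the replacement.

Start from $P(\lambda\sigma_0,0)$. Then $\theta$ stays positive and $\sigma$ stays below $\lambda\sigma_0\sum_{n\ge0}(1-\lambda)^n=\sigma_0$. The execution never stops. ■

These lemmas yield the main result.

*Theorem 1:* For a region $X$ as in Problem 1, the following are equivalent.

(a) $X$ is an exchange-stable base polytope.

(b) $X$ is pairwise testable and, for every $W$, $\tau>0$ and $\varepsilon\in[0,1)$, the number of iterations is bounded independently of the initial point and of all choices.

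(c) $X$ is pairwise testable and, for some $\tau>0$, the exact algorithm has such a bound for every linear $W$.

(d) $X$ is pairwise testable and, for some $\tau>0$ and $\varepsilon\in(0,1)$, every execution stops for every linear $W$.

When these conditions hold, the number $N$ of iterations satisfies

$$N<\left(\frac{l(l-1)}2+1\right)\left(1+\frac{2\Delta}{(1-\varepsilon)\,\tau\min\{\gamma,\omega\}}\right),\qquad\Delta=W(x^0)-\min_XW.\tag{11}$$

*Proof:* Assume (a). Then $X$ is pairwise testable by Lemma 1, and $\delta=\min\{\gamma,\omega\}>0$ by Lemma 2. By Lemmas 5 and 6, any $m$ consecutive iterations decrease $W$ by at least $(1-\varepsilon)\tau\delta/2$. If $N$ iterations are performed, then

$$\lfloor N/m\rfloor\,(1-\varepsilon)\tau\delta/2\le\Delta.$$

This proves (11). Since $\Delta\le\max_XW-\min_XW$, it also proves (b). Clearly (b) implies (c) and (d). Under either (c) or (d), $X$ is a base polytope by Lemma 1 and is exchange-stable by Lemma 7. ■

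If every $F_j-F_i$ is Lipschitz with constant $L>0$, we may take $\omega=\tau/(2L)$. On every product of permutahedra, whatever their weights, the exact algorithm then satisfies

$$N<m\left(1+4L\Delta/\tau^2\right).\tag{12}$$

In particular, (12) holds for (1) with any symmetric $K$, so it contains the theorem of [4]. For a Mercer kernel and $x^0=0$, we have $\Delta\le lC$, and $L$ may be any positive upper bound on the squared feature distances $K_{ii}+K_{jj}-2K_{ij}$.

*Remark 2:* The term of order $l^2L\Delta/\tau^2$ in (12) is attained by convex quadratic functions. Take disjoint index sets $A,B$ of size $n$, whose variables range over the permutahedron of $(1,\dots,2n)/(4n^2)$. Add $q\le n$ pairs of variables $u_h,v_h\ge0$ with $u_h+v_h=4$. Put $\tau=1$ and

$$W=\tfrac12w^2-4\sum_hu_h,\qquad w=x(A)-2+\sum_h(-1)^{h-1}u_h.$$

Start with all $u_h=0$ and with the $n$ smallest entries assigned to $A$.

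Since $0\le x(A)\le1/2$, initially $w\in[-2,-3/2]$. Move the largest entries to $A$ by $n^2$ interchanges of consecutive values. Each is an exact step on a violating pair. One more exact step raises $u_1$ to $4$, after which $w\in[2,5/2]$. Now $n^2$ violating steps undo the interchanges. Raise $u_2$ and continue in the same way.

This gives $N\ge(q+1)n^2$. As $l\le4n$, $L=4$ and $\Delta\le16(q+1)$, we obtain $N\ge l^2L\Delta/(1024\tau^2)$.

The dependence on $\gamma$ in (11) is also needed. Take the box with widths $(1,1/n,1)$ and $x(V)=1$, for which $\gamma\ge1/n$. Let $W=2\tau(x_2+2x_3)$ and $x^0=(0,0,1)$, so that $\Delta=4\tau$. Alternating $(2,3)$ and $(1,2)$ takes $2n\ge\Delta/(2\tau\gamma)$ iterations.

## IV. EXACT SMO ALGORITHM ON OTHER BASE POLYTOPES

If (6) fails, exact executions can be arbitrarily long. We now ask when one of them can be infinite. This already happens for a one-class SVM with four samples, two of which share a slack variable. The mechanism is the one behind nontermination of the Ford–Fulkerson method [17], [18].

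*Example 1:* Let $\tau=1$, $W(x)=\frac12(x_1+3x_2+2x_3+4x_4)^2$ and

$$X=\{x\ge0\mid x_1+x_2\le1,\ x_3\le1,\ x_4\le1,\ x(V)=2\}.$$

This is the base polytope of a matroid of rank two. For each of the pairs $(3,2)$, $(1,3)$ and $(2,4)$, we have $F_j-F_i\ge2$ throughout $X$. These pairs are therefore violating whenever their capacity is positive, and their steps use the full capacity.

Put $Q(u,v)=(1-u,u,1-v,v)$ for $0<u,v<1$. If $u>v$, the pairs $(3,2)$ and $(1,3)$ take two steps of length $v$ from $Q(u,v)$ to $Q(u-v,v)$. If $u<v$, the pairs $(3,2)$ and $(2,4)$ take two steps of length $u$ to $Q(u,v-u)$. SMO algorithm thus performs Euclid's algorithm.

If $u/v$ is irrational, the execution is infinite and converges to $(1,0,1,0)$. The only nontrivial relations at that point are $2\to1$, $4\to1$ and $4\to3$. This is the four-element order usually denoted by $\mathsf N$.

For a preorder on a finite set $U$, consider the cone

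$$\{z\in\mathbb R^U\mid z(U)=0,\ z(S)\le0\text{ for all closed }S\}.$$

Call the preorder *endless* if there are $f\in\mathbb R^U$ and an infinite sequence $z^k\to0$ in this cone such that

$$z^{k+1}=z^k+t_k(e_{i_k}-e_{j_k}),\qquad f_{i_k}<f_{j_k},$$

where $t_k>0$ is the largest step that stays in the cone.

*Lemma 8:* The exact algorithm has an infinite execution on $B(\rho)$, for some $W$ and $\tau$, if and only if some $\to_x$ has an endless restriction to a subset of $V$.

*Proof:* In an infinite execution, Lemma 5 gives $\sum_k\min\{\kappa_k,\omega\}<\infty$. Hence $t_k=\kappa_k$ for large $k$, the step lengths are summable, and $x^k$ converges to some $x^*$. For large $k$, the vector $f=\nabla W(x^*)$ satisfies $f_{i_k}<f_{j_k}$. Near the origin, $B(\rho)-x^*$ agrees with the cone of $\to_{x^*}$. A tail of the sequence $x^k-x^*$ shows that this preorder is endless.

Conversely, suppose the restriction of $\to_x$ to $U$ is endless. Its closed sets are the intersections of $U$ with the closed sets of $\to_x$. Its cone is therefore the part of the cone of $\to_x$ supported on $U$. Extend $z^k$ and $f$ by zeros. A tail of $x+z^k$ is an infinite exact execution for the linear objective function with gradient $f$ and any sufficiently small $\tau$. ■

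*Theorem 2:* There is a finite list of finite preorders, independent of $l$, with the following property. The exact algorithm stops on $B(\rho)$ for all $W$, $\tau$, initial points and choices of pairs if and only if no $\to_x$ has a restriction isomorphic to a member of the list.

Moreover, on every base polytope the exact algorithm stops if $W$ is quadratic and $\rho$, $x^0$ and the coefficients of $W$ are rational.

*Proof:* List, up to isomorphism, the endless preorders with no endless proper restriction. By Lemma 8, only the finiteness of this list needs proof. We use a standard well-quasi-ordering argument, given for cographs in [19].

By Example 1, $\mathsf N$ is endless, so no member other than $\mathsf N$ itself has it as a restriction. A finite partial order without an induced $\mathsf N$ is built from single elements by series and parallel composition [20]. After equivalent elements are grouped, each remaining member is therefore described by an ordered rooted tree. The leaves are its elements, and the inner nodes are labeled "series", "parallel" or "equivalent". The relation between two leaves is determined by their left-to-right order and the label of their lowest common ancestor. Give the leaves a fourth label.

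Kruskal's theorem [21] states that, in any infinite sequence of finite ordered rooted trees with labels from a finite set, some tree embeds injectively in a later one, preserving labels, lowest common ancestors and left-to-right order. If the list were infinite, one member would thus be isomorphic to a proper restriction of another. This contradicts minimality.

For the second statement, suppose an execution with rational data is infinite. Each $t_k$ is either a capacity or the root of a rational linear equation, so all iterates are rational. As in Lemma 8, $t_k\to0$ and $t_k=\kappa_k$ from some $k_0$ on. Let $D$ be a common denominator of the values of $\rho$ and the entries of $x^{k_0}$. By (3) and induction, all later step lengths are positive multiples of $1/D$. This is a contradiction. ■

## V. CONCLUSION

We have determined the compact convex regions on which SMO algorithm has a valid stopping test and a uniform iteration bound under arbitrary choice of violating pairs. They are the exchange-stable base polytopes. Among base polytopes, they are also exactly those on which termination survives small relative errors. The bound (11) holds on all of them without convexity of the objective function.

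Our bounds count iterations and do not include the cost of computing capacities, which depends on the region. Remark 2 shows sharpness over the class of regions and does not assert it for (1) alone. The proof of Theorem 2 does not produce the finite list, and finding it explicitly remains open.
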